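\documentclass[nofootinbib,notitlepage,aps,pra,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\W}{\mathcal W}
\newcommand{\Dir}{\mathcal E}
\newcommand{\Emax}{E_{\max}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\sL}{\mathsf L}
\newcommand{\sR}{\mathsf R}

\begin{document}
\title{A sharp tracking threshold for the quantum speedup of simulated annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum walks improve the spectral-gap bound for simulated annealing quadratically, but a successful annealing run can be much shorter than that bound. We determine how closely a run must follow the instantaneous Gibbs distribution for the run itself to admit a quadratic speedup. Consider $T$ Metropolis steps with total-variation tracking error at most $\eta$, and let $\Lambda$ be the final inverse temperature times the energy range. We give a quantum algorithm that, at fixed accuracy, prepares the coherent Gibbs state and reaches the energy reached by the run with $\sqrt T\,e^{O(\eta^2\Lambda)}\operatorname{poly}(\Lambda)$ energy queries. It needs no spectral gap and is not told the schedule. Conversely, we construct energy functions on which linear cooling tracks the Gibbs distribution with error $O(\sqrt{\ln T/\Lambda})$, while every quantum algorithm needs $T^{1-o(1)}$ queries to reach a comparable energy. The critical tracking error is therefore of order $\sqrt{\ln T/\Lambda}$. For R\'enyi divergences the threshold lies at order one. A tracking error of $o(\ln T)$ in any fixed order above one guarantees a quadratic speedup, whereas an error tending to zero in relative entropy guarantees none.
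\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Simulated annealing minimises an energy function by running a Markov chain while the temperature is lowered~\cite{KGV}. It is often said that a quantum computer accelerates this procedure quadratically. The underlying theorems compare two upper bounds. If every chain on the cooling path has spectral gap at least $\delta$, the classical cost is at most about $1/\delta$ and the quantum cost is at most about $1/\sqrt\delta$~\cite{Szegedy,SBBK,WA}. The gap, however, is set by the slowest mode of the chain, whether or not the run ever needs that mode to relax. A successful run can be far shorter than $1/\sqrt\delta$, and then the quantum bound offers nothing.

Costa, Morales, An and Kristjuhan~\cite{CMAK} study both forms of annealing through the tracking error, the distance between the evolving state and the instantaneous Gibbs state. They bound the classical error in a weighted norm and prove a conditional $O(\delta^{-1/2})$ bound for products of Szegedy walks. They leave open how far the gap advantage carries over to optimisation. Their experiments also show runs that stray far from equilibrium in the weighted norm and still end very close to the Gibbs distribution.

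This suggests using the tracking error as a hypothesis. Suppose we know only that a classical run of $T$ steps stays close to the Gibbs distribution at every temperature. Can a quantum computer do its job in about $\sqrt T$ steps? We show that the answer depends on how closeness is measured, and we locate the boundary both for total variation and for R\'enyi divergences.

One mechanism explains both sides. A distribution can be close to equilibrium at every instant although each individual trajectory leaves equilibrium at some time, because small fractions of the trajectories can take turns. If most trajectories never go far from equilibrium, we show that they supply a short route through the space of temperatures and configurations, which a quantum algorithm exploits. If they can take turns, then each turn can be spent on a task that a quantum computer cannot accelerate.

Sections~\ref{sec:main} and~\ref{sec:related} present the results and earlier work. Part~A (Sections~\ref{sec:prel}--\ref{sec:alg}) develops the algorithm. Part~B (Sections~\ref{sec:maze}--\ref{sec:threshold}) gives the lower bound and the resulting thresholds. Section~\ref{sec:conc} concludes, and the appendices contain the proofs.

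\section{Main findings}\label{sec:main}

Let $E:\{0,1\}^n\to[0,\Emax]$ be given by an oracle. A run consists of $T$ lazy single-spin Metropolis steps at inverse temperatures rising from $0$ to $\beta_T$. Write $p_j$ for its law after $j$ steps, $\pi_j$ for the Gibbs distribution at that step, and
\begin{equation}
\Lambda=\beta_T\Emax,\qquad \eta=\max_j\|p_j-\pi_j\|_{\TV}.
\end{equation}

Our first result, Theorem~\ref{thm:speedup}, is a quantum algorithm that prepares the coherent Gibbs state and matches the energy reached by the run. At fixed accuracy it uses
\begin{equation}\label{eq:costTV}
\sqrt T\;e^{O(\eta^2\Lambda)}\,\Lambda^{O(1)}
\end{equation}
queries. If instead the R\'enyi divergence of some fixed order $\alpha>1$ between $p_j$ and $\pi_j$ never exceeds $D$, the cost is $\sqrt T\,e^{O(D)}\Lambda^{O(1)}$. Order two is the weighted norm of Ref.~\cite{CMAK}, so even a polynomially \emph{large} error in that norm suffices. The fidelity of the output is governed by the terminal error of the run. The algorithm receives $T$, $\beta_T$ and the tracking bound, but neither the schedule nor any spectral information. It therefore competes with all schedules that obey the bound.

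Our second result, Theorem~\ref{thm:lower}, shows that some such hypothesis is necessary. There are energy functions on which linear cooling tracks the Gibbs distribution within any prescribed constant and takes $T=2^{\Theta(n)}$ steps, while every quantum algorithm needs $T/\operatorname{poly}(n)$ queries to come within a factor of two of its final energy. The same construction reaches $\eta^2\Lambda=O(\ln T)$, so the exponential factor in Eq.~\eqref{eq:costTV} is optimal up to the constant in the exponent.

When $\Lambda=T^{o(1)}$, the two results combine as follows (Corollary~\ref{cor:threshold}).
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline\hline
Tracking error at every step & Worst-case quantum queries\\
\hline
$o(\sqrt{\ln T/\Lambda})$ in total variation & at most $T^{1/2+o(1)}$\\
$O(\sqrt{\ln T/\Lambda})$ in total variation & at least $T^{1-o(1)}$\\
$o(\ln T)$ in R\'enyi divergence of fixed order $\alpha>1$ & at most $T^{1/2+o(1)}$\\
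$o(1)$ in relative entropy ($\alpha=1$) & at least $T^{1-o(1)}$\\
\hline\hline
\end{tabular}
\end{center}

\section{Related Work}\label{sec:related}

\subsubsection{Quantum annealing of Markov chains}

Szegedy's quantisation~\cite{Szegedy} underlies the annealing algorithm of Somma, Boixo, Barnum and Knill~\cite{SBBK}. Later work reduced the dependence on the path~\cite{WA,HW}, amortised the walk cost in volume estimation~\cite{CAG}, and produced explicit circuits and heuristics~\cite{LHPST,Sanders}. The guarantees in this line, including that of Ref.~\cite{CMAK}, rest on rapid relaxation of the chains along the path.

Quantum fast-forwarding needs no gap. Apers and Sarlette~\cite{AS} apply the $T$th power of one discriminant matrix in about $\sqrt T$ steps, and Gao and Ji~\cite{GJ} extend this to ordered products of positive contractions. An annealing propagator also contains reweighting factors between temperatures. Their product can have norm exponential in $\Lambda$, so these results do not by themselves accelerate annealing.

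Our algorithm solves a Dirichlet problem on the state space of simulated tempering~\cite{MP}. It is related in spirit to the electrical-network walks of Belovs~\cite{Belovs}, and we implement it by singular value transformation~\cite{GSLW}. The new points are that a partially equilibrated annealing run controls this Dirichlet problem, and that the unknown tempering weights can be learned from its solutions.

\subsubsection{Classical tracking}

Sufficient conditions for tracking come from mixing times~\cite{BKN}, local gaps~\cite{CMAK}, weak Poincar\'e inequalities~\cite{HMRW} and transport actions~\cite{GTC,He}. We use none of these conditions. Our dissipation estimate is the standard energy estimate for annealing~\cite{HS}. Lemma~\ref{lem:TV} uses a varying H\"older exponent, a device familiar from hypercontractivity~\cite{Gross}, and the convexity of $\ln Z$, which also underlies short cooling schedules~\cite{SVV}.

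\subsubsection{Limits on quantum speedups}

Richter~\cite{Richter} raised the question of a generic quadratic speedup of mixing. Aharonov and Ta-Shma~\cite{ATS} identified an obstacle to preparing coherent samples, and Orsucci, Briegel and Dunjko~\cite{OBD} proved lower bounds for algorithms built from reflections about the stationary state. Our bound concerns an annealing run that tracks its Gibbs path. It applies to a classical output and to arbitrary query algorithms. The idea of hiding a global coordinate in a locally tree-like graph goes back to Refs.~\cite{Childs,ACL}. The proof uses Zhandry's compressed oracle~\cite{Zhandry} and the hybrid argument of Ref.~\cite{BBBV}.

\section*{Part A: Tracking that yields a quadratic speedup}

\section{Preliminaries and Technical Setup}\label{sec:prel}

Let $\Omega=\{0,1\}^n$, $Z(\beta)=\sum_xe^{-\beta E(x)}$ and $\pi_\beta=e^{-\beta E}/Z(\beta)$. The lazy Metropolis kernel is column stochastic, with
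\begin{equation}
\W_\beta(y,x)=\frac1{2n}\min\{1,e^{-\beta[E(y)-E(x)]}\}
\end{equation}
when $x$ and $y$ differ in one spin, and with the remaining probability on the diagonal. It is reversible and its spectrum lies in $[0,1]$.

\begin{definition}[Annealing run]
A schedule is a sequence $0=\beta_0\le\dots\le\beta_T$ with $(\beta_j-\beta_{j-1})\Emax\le1$. Its run is $p_0=\pi_0$, $p_j=\W_jp_{j-1}$, where a subscript $j$ stands for $\beta_j$. We assume $\Lambda=\beta_T\Emax\ge1$.
\end{definition}

For a measure $\nu$ and a function $g$, put $\nu(g)=\sum_x\nu(x)g(x)$ and $\|\nu\|_\beta^2=\sum_x\nu(x)^2/\pi_\beta(x)$. For $\alpha>1$ the R\'enyi divergence is
\begin{equation}
D_\alpha(p\|\pi)=\frac1{\alpha-1}\ln\sum_xp(x)\Big(\frac{p(x)}{\pi(x)}\Big)^{\alpha-1},
\end{equation}
and $D_1$ is the relative entropy. Thus $e^{D_2(p_j\|\pi_j)}=1+\|p_j-\pi_j\|_j^2$. The Dirichlet form is
\begin{equation}
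\Dir_\beta(f,g)=\frac12\sum_{x,y}\pi_\beta(x)\W_\beta(y,x)[f(x)-f(y)][g(x)-g(y)],
\qquad \Dir_\beta(f)=\Dir_\beta(f,f).
\end{equation}
For neighbouring configurations, $\pi_\beta(x)\W_\beta(y,x)=e^{-\beta\max\{E(x),E(y)\}}/(2nZ(\beta))$. Hence, for $\beta\le\beta'$,
\begin{equation}\label{eq:compare}
\|\nu\|_{\beta'}^2\le e^{(\beta'-\beta)\Emax}\|\nu\|_\beta^2,
\qquad
\Dir_{\beta'}(f)\le e^{(\beta'-\beta)\Emax}\Dir_\beta(f).
\end{equation}

A quantum query evaluates $E$ in superposition. The coherent Gibbs state is $|\psi_\beta\rangle=\sum_x\sqrt{\pi_\beta(x)}|x\rangle$. We use one fact about the Metropolis walk of Ref.~\cite{LHPST}; see also Ref.~\cite{CMAK}. With $O(1)$ queries, and with $\beta$ held in a control register, one can apply a Hermitian unitary $A_\beta$ whose compression $\Pi_0A_\beta\Pi_0$ to the zero-ancilla subspace is the discriminant of the non-lazy kernel. Therefore $Y_\beta=\tfrac12(I-A_\beta)\Pi_0$ satisfies
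\begin{equation}\label{eq:sqrt}
\|Y_\beta(\sqrt{\pi_\beta}f)\|^2=\Dir_\beta(f).
\end{equation}

\section{Warm Parts of an Annealing Run}\label{sec:warm}

We allow some trajectories to be discarded, and ask that the rest never be too concentrated relative to equilibrium.

\begin{definition}[Warm part]
For $K\ge1$, a $K$-warm part of a run is a sequence of measures with
\begin{equation}
0\le\nu_0\le\pi_0,\qquad 0\le\nu_j\le\W_j\nu_{j-1},\qquad \|\nu_j\|_j^2\le K\quad\text{for all }j.
\end{equation}
Its mass is $\nu_T(\Omega)$.
\end{definition}

A warm part satisfies $\nu_j\le p_j$. It enters only the analysis, and no algorithm needs to compute it. Each of our two tracking hypotheses provides one.

\begin{lemma}[R\'enyi tracking]\label{lem:Renyi}
Let $\alpha>1$ and $0<\epsilon<1$. If $D_\alpha(p_j\|\pi_j)\le D$ for all $j$, then the run has a $K$-warm part of mass at least $1-\epsilon$, with
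\begin{equation}\label{eq:KR}
K=e^{D+1}(2\Lambda/\epsilon)^{1/(\alpha-1)}.
\end{equation}
\end{lemma}

\begin{lemma}[Total-variation tracking]\label{lem:TV}
Let $\eta>0$ and $0<\epsilon<1$. If $\|p_j-\pi_j\|_{\TV}\le\eta$ for all $j$, then the run has a $K$-warm part of mass at least $1-\epsilon$, with
\begin{equation}\label{eq:KTV}
K=\exp(200\,\eta^2\Lambda/\epsilon^2).
\end{equation}
\end{lemma}

The second lemma discards excess probability at only $O(\epsilon/\eta)$ temperatures, and bounds how far the run can move from equilibrium between them. Both proofs are in Appendix~\ref{app:warm}.

Now fix a ladder of temperatures that does not depend on the schedule,
\begin{equation}
M=\lceil\Lambda\rceil,\qquad b_a=a\beta_T/M\quad(a=0,\dots,M),
\end{equation}
and let $t_a=\max\{j:\beta_j\le b_a\}$. Write $\langle f\rangle_a=\pi_{b_a}(f)$. The next lemma says that a function which is small at the bottom of the ladder, and varies little, stays small wherever the warm part goes.

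\begin{lemma}[Transport along a warm part]\label{lem:transport}
Let $\nu$ be a $K$-warm part and $m\le M$. Then $\|\nu_{t_m}\|_{b_m}^2\le eK$, and all nonnegative functions $g_0,\dots,g_m$ satisfy
\begin{equation}\label{eq:transport}
\nu_{t_m}(g_m)^2\le16KM\Big[\langle g_0^2\rangle_0+\sum_{a=1}^m\langle(g_a-g_{a-1})^2\rangle_a+T\sum_{a=0}^m\Dir_{b_a}(g_a)\Big].
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:transport}. The coefficient of the Dirichlet forms is $T$. Bounding each step of a trajectory separately would give $T^2$, and no speedup.

\section{Quantum Gibbs-State Preparation from Tracking}\label{sec:alg}

The algorithm minimises a regularised version of the bracket in Eq.~\eqref{eq:transport}. By Eq.~\eqref{eq:sqrt} this is a least-squares problem whose matrix has norm about $\sqrt T$. The partition functions that enter it are learned one level at a time.

\begin{theorem}[Quadratic speedup for a warm part]\label{thm:warm}
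There is a quantum algorithm that takes $n,\Emax,\beta_T,T,K$ and $0<\epsilon\le1/4$, makes $\sqrt T\,(K\Lambda/\epsilon)^{O(1)}$ queries, and outputs a state $\varrho$ with the following property. Suppose that some run with these parameters has a $K$-warm part $\nu$ of mass at least $2\epsilon$. Then
\begin{enumerate}
\item[(a)] $\langle\psi_{\beta_T}|\varrho|\psi_{\beta_T}\rangle\ge\sum_x\min\{\nu_T(x),\pi_T(x)\}-2\epsilon$;
\item[(b)] for every $G\subseteq\Omega$ with $\nu_T(G)\ge2\epsilon$, measuring $\varrho$ gives an element of $G$ with probability at least $\epsilon^2/(2K)$.
\end{enumerate}
The gate count exceeds the query count by a factor polynomial in $n$, $\Lambda$, $\ln(TK/\epsilon)$ and the bit length of the energies.
\end{theorem}

Combining this with Lemmas~\ref{lem:Renyi} and~\ref{lem:TV} gives our first main result.

\begin{theorem}[Quadratic speedup from tracking]\label{thm:speedup}
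Let $0<\epsilon\le1/4$. Suppose that a run satisfies the hypothesis of Lemma~\ref{lem:Renyi} or of Lemma~\ref{lem:TV}, and define $K$ by Eq.~\eqref{eq:KR} or Eq.~\eqref{eq:KTV} respectively. With $\sqrt T\,(K\Lambda/\epsilon)^{O(1)}$ queries, and without being given the schedule, a quantum algorithm can
\begin{enumerate}
\item[(a)] prepare a state whose fidelity with $|\psi_{\beta_T}\rangle$ is at least $1-\|p_T-\pi_T\|_{\TV}-3\epsilon$;
\item[(b)] output a configuration of energy at most $E_*$ with probability at least $1-\epsilon$, whenever the run ends at energy at most $E_*$ with probability at least $3\epsilon$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:alg}. In the weighted norm no trajectories need to be discarded. The whole run is then a warm part, with $K=1+\max_j\|p_j-\pi_j\|_j^2$.

\section*{Part B: Tracking that yields no speedup}

\section{A Maze That Quantum Algorithms Cannot Shortcut}\label{sec:maze}

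We first build a graph in which a random walk finds an exit in about $2^k$ moves and a quantum algorithm does no better. Reaching an exit requires crossing $k$ rare edges. These edges cannot be recognised, so they cannot be found one at a time by Grover search.

Let $k$ be large and $q=2^{10k}$. A \emph{line} of colour $j\in\{1,2,3\}$ is a set $\ell(v,j)=v+\Z_qd_j\subset\Z_q^2$, where $d_1=(1,0)$, $d_2=(0,1)$ and $d_3=(1,1)$. Two distinct lines share at most one point. Let $F$ assign an independent uniform element of $\Z_q$ to each line. The \emph{base graph} has vertex set $\Z_q^2\times\{\sL,\sR\}$ and root $o=(0,\sL)$. For each pair $e=(v,j)$ it has an edge of colour $j$ with endpoints
\begin{equation}
e^{\sL}=(v,\sL),\qquad e^{\sR}=\big(v+F(\ell(v,j))\,d_j,\ \sR\big).
\end{equation}
We say that this edge lies on $\ell(v,j)$. Every vertex has one edge of each colour.

Choose the following independently:
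\begin{itemize}
\item a uniform mask $g(z)\in\F_2^{10k}$ for each base vertex $z\ne o$, with $g(o)=0$;
\item a vector $\sigma(e)\in\F_2^{4k}$ for each $e$, which is a uniform standard basis vector with probability $2^{-k}$ and is zero otherwise;
\item a uniform linear map $S:\F_2^{4k}\to\F_2^{10k}$.
\end{itemize}
Set
\begin{equation}
\omega(e)=g(e^{\sL})+g(e^{\sR})+S\sigma(e).
\end{equation}
The \emph{maze} has vertices $(z,y)$ with $y\in\F_2^{10k}$, and edges joining $(e^{\sL},y)$ to $(e^{\sR},y+\omega(e))$. Its \emph{start} is $(o,0)$. A vertex $(z,y)$ is an \emph{exit} if
\begin{equation}
y+g(z)\in S\mathcal H,\qquad \mathcal H=\{h\in\F_2^{4k}:|h|\ge k\},
\end{equation}
where $|\cdot|$ denotes Hamming weight. A \emph{maze query} at $e=(v,j)$ returns $F(\ell(v,j))$ and $\omega(e)$.

\begin{lemma}[A random walk finds an exit]\label{lem:walk}
There is a constant $c_0>0$ such that, with probability $1-2^{-\Omega(k)}$, the maze is good in the following sense. The start is not an exit, and simple random walk from the start visits an exit within $32k2^k$ moves with probability at least $1-2^{-c_0k}$.
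\end{lemma}

\begin{lemma}[Quantum algorithms do not]\label{lem:maze}
A quantum algorithm making at most $2^{k+2}$ maze queries outputs an exit of the random maze with probability $O(2^{-6k})$.
\end{lemma}

Single spin flips can walk through the maze once its edges are subdivided.

\begin{lemma}[Embedding in the hypercube]\label{lem:embed}
The maze, with each edge replaced by a path of length $60k+2$, is isomorphic to an induced subgraph $\mathcal M$ of $\{0,1\}^{120k+3}$. The encoding of the maze vertices is fixed and does not depend on the maze. Membership in $\mathcal M$ can be tested reversibly with four maze queries.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:maze}.

\section{Passing Through the Maze While Tracking}\label{sec:energy}

A trajectory inside the maze is far from equilibrium. To keep the distribution close to equilibrium, we divide the trajectories into $L$ classes and send them through at different temperatures. A block of free spins acts as a thermometer and tells each class when its turn has come.

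Let $L\ge2$ be a power of two, let $C_1$ be a sufficiently large integer constant, and set
\begin{equation}
\Delta=1000k,\quad H=5\Delta,\quad J=6\Delta,\quad w=C_1kL,\quad B=100Lw.
\end{equation}
A configuration consists of three registers.
\begin{itemize}
\item The \emph{thermometer} has $B$ spins. Its Hamming weight is $m$.
\item The \emph{label} has $\log_2L$ pairs of spins. The first spins of the pairs encode $i\in\{0,\dots,L-1\}$, and $N_{\rm br}$ counts the broken pairs, those whose spins disagree.
\item The \emph{work register} is $x=(\xi,u)$, with $\xi\in\{0,1\}^{120k+3}$ and $u\in\{0,1\}^{10k}$.
\end{itemize}
Choose a secret $u_*$ uniformly among strings of weight at least two. Let $x_*=(0,u_*)$, and let $x_0=(\xi_0,0)$, where $\xi_0$ encodes the start. Define, using the first case that applies,
\begin{equation}\label{eq:Umaze}
U(x)=\begin{cases}
0,&x=x_*,\\
\Delta+7|\xi|,&u=u_*,\\
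3\Delta+7|u\oplus u_*|,&\xi\text{ encodes an exit},\\
H,&u=0\text{ and }\xi\in\mathcal M,\\
J,&\text{otherwise}.
\end{cases}
\end{equation}
Thus the maze is a flat region between high walls. An exit drops into a chamber that reveals $u_*$, which drops into a second chamber that erases $\xi$.

For label $i$, put $m_i=B/4-10wi$ and
\begin{equation}
U_i(x,m)=\begin{cases}
J|x\oplus x_0|+H\max\{0,(m_i-m)/w\},&m\ge m_i-w,\\
U(x),&m<m_i-w.
\end{cases}
\end{equation}
As $m$ falls from $m_i$ to $m_i-w$, the work register is held at $x_0$ and lifted to the height of the maze. It is then released. The energy function is
\begin{equation}\label{eq:energy}
E=m+JN_{\rm br}+U_i(x,m)+B\cdot\mathbf 1[m<B/8,\ x\ne x_*].
\end{equation}
The last term ensures that low energy cannot be reached without the secret. The minimum of $E$ is zero.

\begin{theorem}[Tracking without a quantum speedup]\label{thm:lower}
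There is a constant $c>0$ such that the following holds for all large $k$ and all powers of two $2\le L\le2^{ck}$. Draw $E$ as in Eq.~\eqref{eq:energy}, conditioned on the maze being good. It has $n=\Theta(kL^2)$ spins and range $\Emax=\Theta(k(L^2+k))$. Let $T=n^62^k$ and $\beta_j=3j/T$.
\begin{enumerate}
\item[(a)] For every such $E$ and every $j$,
\begin{equation}
\|p_j-\pi_j\|_{\TV}\le2/L,\qquad D_1(p_j\|\pi_j)=O(k/L).
\end{equation}
\item[(b)] For every such $E$, both $p_T$ and $\pi_T$ give probability $1-2^{-\Omega(k)}$ to configurations with $E\le B/16$.
\item[(c)] Every quantum algorithm making at most $T/n^6$ queries to the random $E$ outputs a configuration with $E<B/8$ with probability $O(2^{-4k})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For constant $L$ we have $T=2^{\Theta(n)}$, so the quantum and classical costs have the same exponential growth rate. By (b), the bound also applies to Gibbs sampling. It covers every sequence of Szegedy walks, with any schedule and with or without intermediate projections, because each walk step costs $O(1)$ queries.

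\section{The Two Thresholds}\label{sec:threshold}

Say that an algorithm \emph{matches} a run if it achieves (a) and (b) of Theorem~\ref{thm:speedup} with $\epsilon=1/10$.

\begin{corollary}[Tracking thresholds]\label{cor:threshold}
Consider families of runs with $T\to\infty$ and $\Lambda=T^{o(1)}$.
\begin{enumerate}
\item[(a)] If $\eta=o(\sqrt{\ln T/\Lambda})$, then $T^{1/2+o(1)}$ quantum queries suffice to match the runs. For every order of growth of $\Lambda$ between $(\ln T)^2$ and $T^{o(1)}$, there are runs with $\eta=O(\sqrt{\ln T/\Lambda})$ that require $T^{1-o(1)}$ queries.
\item[(b)] If $\max_jD_\alpha(p_j\|\pi_j)=o(\ln T)$ for a fixed $\alpha>1$, then $T^{1/2+o(1)}$ quantum queries suffice. There are runs with $\max_jD_1(p_j\|\pi_j)\to0$ that require $T^{1-o(1)}$ queries.
\end{enumerate}
\end{corollary}

\begin{proof}
In both upper bounds, Theorem~\ref{thm:speedup} applies with $K=T^{o(1)}$. For the lower bounds, apply Theorem~\ref{thm:lower} with $\sqrt k\le L=2^{o(k)}$. Then $\ln T=\Theta(k)$, $n=T^{o(1)}$ and $\Lambda=\Theta(kL^2)$, so $2/L=O(\sqrt{\ln T/\Lambda})$. Taking $L=\Theta(k^2)$ makes the relative entropy $O(1/k)$.
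\end{proof}

\section{Conclusion}\label{sec:conc}

We have determined which tracking guarantees force a quadratic quantum speedup of Metropolis annealing. No condition on the spectral gap is needed. It is enough that the successful trajectories form a warm part of the run. Tracking in R\'enyi divergence of any order above one ensures this, and so does a total-variation error below $\sqrt{\ln T/\Lambda}$. Beyond these thresholds, a run can be an accurate Gibbs sampler at every temperature and still admit essentially no speedup.

The results have three limitations. The polynomial overhead of the algorithm has not been optimised, so the speedup is asymptotic. The algorithm uses post-selection and is not a bare product of walk operators. The lower bound is a black-box result for a nonlocal energy function, and does not decide the question for the Sherrington--Kirkpatrick model. For such a model, Theorem~\ref{thm:warm} reduces a proof of speedup to a classical question: whether the trajectories that reach low energy form a warm part.

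\appendix

\section{Proofs for Part A}

\subsection{Proofs of Lemmas~\ref{lem:Renyi} and~\ref{lem:TV}}\label{app:warm}

Both proofs partition $[0,\beta_T]$ into intervals, called pieces. We start from $\nu_0=\pi_0$ and set $\nu_j=\W_j\nu_{j-1}$, except at the first step that enters each new piece. There we set $\nu_j=\min\{\W_j\nu_{j-1},K_0\pi_j\}$ for some $K_0\ge1$. Since $\W_j\nu_{j-1}\le p_j$, such a truncation removes mass at most $\sum_x(p_j-K_0\pi_j)_+$.

\begin{proof}[Proof of Lemma~\ref{lem:Renyi}]
Use $M\le2\Lambda$ equal pieces and $K_0=e^D(2\Lambda/\epsilon)^{1/(\alpha-1)}$. By Markov's inequality, each truncation removes at most $(e^D/K_0)^{\alpha-1}=\epsilon/(2\Lambda)$. Just after a truncation, $\|\nu_j\|_j^2\le K_0$. The kernel $\W_j$ contracts $\|\cdot\|_j$, so Eq.~\eqref{eq:compare} gives $\|\nu_j\|_j^2\le eK_0$ throughout the piece.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:TV}]
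If $\eta>\epsilon/5$, take $\nu_j=p_j$. Equation~\eqref{eq:compare} gives $\|p_j\|_j^2\le e^\Lambda\le K$. Otherwise let $N=\lfloor\epsilon/(5\eta)\rfloor\ge\epsilon/(10\eta)$, $\theta=\beta_T/N$ and $\tau=\Lambda/N^2$.

The function $\Phi=\ln Z$ is convex on $\mathbb R$, and $\bar E=-\Phi'$ is nonincreasing with values in $[0,\Emax]$. For $0\le s<1$, define
\begin{equation}
\mathcal N_{s,\beta}(\nu)=\|\nu/\pi_\beta\|_{L^{1/s}(\pi_\beta)}.
\end{equation}
Applying $\W_\beta$ does not increase this norm. Let $\beta'=\beta+\delta$ with $\delta>0$, and define $s'$ by $1-s'=(1-s)/(1+\delta/\theta)$. Then $s'-s=(1-s')\delta/\theta$. With $R=\pi_\beta/\pi_{\beta'}=e^{\delta E}Z(\beta')/Z(\beta)$, H\"older's inequality gives
\begin{equation}
\mathcal N_{s',\beta'}(\nu)=\big\|(\nu/\pi_\beta)R^{1-s'}\big\|_{L^{1/s'}(\pi_\beta)}
\le\mathcal N_{s,\beta}(\nu)\,\pi_\beta(R^{\theta/\delta})^{s'-s}.
\end{equation}
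By convexity, the logarithm of the last factor is
\begin{equation}\label{eq:holder}
(1-s')\Big[\frac\delta\theta\big(\Phi(\beta-\theta)-\Phi(\beta)\big)+\Phi(\beta')-\Phi(\beta)\Big]
\le\delta\big[\bar E(\beta-\theta)-\bar E(\beta')\big].
\end{equation}

For $l=1,\dots,N$, put $\kappa_l=\theta[\bar E((l-2)\theta)-\bar E(l\theta)]$. Then $\sum_l\kappa_l\le2\theta\Emax=2N\tau$. Divide $[(l-1)\theta,l\theta]$ into $\lceil2+\kappa_l/\tau\rceil$ equal pieces. There are at most $5N$ pieces in all. Truncating with $K_0=1$ therefore removes total mass at most $5N\eta\le\epsilon$.

At the first step of a piece, $\mathcal N_{0,\beta_j}(\nu_j)\le1$. Iterate Eq.~\eqref{eq:holder} through the piece. Its length is at most $\theta/2$, so $1-s\ge e^{-1/2}$ and hence $1/s\ge2$ throughout. The right-hand sides of Eq.~\eqref{eq:holder} sum to at most $\kappa_l/\theta$ times the length of the piece, which is at most $\tau$. Thus $\|\nu_j\|_j^2\le e^{2\tau}\le K$.
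\end{proof}

\subsection{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

\begin{proof}
We have $0\le b_a-\beta_{t_a}\le1/\Emax$, so the first claim follows from Eq.~\eqref{eq:compare}.

Let $h_j=\nu_{j-1}/\pi_j$. Reversibility gives, for $g\ge0$,
\begin{equation}\label{eq:onestep}
\nu_j(g)\le(\W_j\nu_{j-1})(g)=\nu_{j-1}(g)-\Dir_j(h_j,g).
\end{equation}
The spectrum of $\W_j$ lies in $[0,1]$, so $\|\nu_j\|_j^2\le\|\W_j\nu_{j-1}\|_j^2\le\|\nu_{j-1}\|_j^2-\Dir_j(h_j)$. Using Eq.~\eqref{eq:compare} and $e^x-1\le2x$ on $[0,1]$, we obtain
\begin{equation}
\Dir_j(h_j)\le\|\nu_{j-1}\|_{j-1}^2-\|\nu_j\|_j^2+2K(\beta_j-\beta_{j-1})\Emax.
\end{equation}
Summing over $j$ gives
\begin{equation}\label{eq:dissip}
\sum_{j=1}^T\Dir_j(h_j)\le1+2K\Lambda\le3KM.
\end{equation}

Apply Eq.~\eqref{eq:onestep} with $g=g_{a-1}$ for $t_{a-1}<j\le t_a$, and replace $g_{a-1}$ by $g_a$ at time $t_a$. This yields
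\begin{equation}
\nu_{t_m}(g_m)\le\nu_{t_0}(g_0)+\sum_{a=1}^m\nu_{t_a}(g_a-g_{a-1})+\sum_{a=1}^m\sum_{j=t_{a-1}+1}^{t_a}|\Dir_j(h_j,g_{a-1})|.
\end{equation}
Since $\nu_{t_0}\le\pi_0$, the first term is at most $\langle g_0^2\rangle_0^{1/2}$. By the first claim and Cauchy--Schwarz, the second is at most $[eKM\sum_a\langle(g_a-g_{a-1})^2\rangle_a]^{1/2}$. In the third, $\Dir_j\le e\,\Dir_{b_{a-1}}$ as quadratic forms. By Eq.~\eqref{eq:dissip} it is therefore at most $[3eKM\,T\sum_a\Dir_{b_a}(g_a)]^{1/2}$. A final use of Cauchy--Schwarz proves Eq.~\eqref{eq:transport}, because $1+4eKM\le16KM$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:warm} and~\ref{thm:speedup}}\label{app:alg}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
Set $\Gamma=2eK/\epsilon^2$ and $\lambda=\epsilon^2/(200M^2K\Gamma)$.

\emph{The least-squares problem.} Fix $m\le M$ and known weights $r_0=2^{-n},r_1,\dots,r_m>0$. Put $c_a=r_aZ(b_a)$, so that $c_0=1$. Suppose for now that
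\begin{equation}\label{eq:weights}
1/(2e)\le c_a\le\Gamma\qquad(a\le m).
\end{equation}
Let $R_a$ be multiplication by $\sqrt{r_a/r_{a-1}}\,e^{-(b_a-b_{a-1})E/2}$. For $v=(v_0,\dots,v_m)$, define
\begin{equation}
\mathcal Av=\Big(v_0;\ (v_a-R_av_{a-1})_{a=1}^m;\ (\sqrt T\,Y_{b_a}v_a)_{a=0}^m\Big),
\qquad
\mathcal Q(v)=\|\mathcal Av-(\psi_0;0;0)\|^2.
\end{equation}
The unique minimiser of $\lambda\|v\|^2+\mathcal Q(v)$ is the real vector
\begin{equation}
\hat v=(\lambda+\mathcal A^\dagger\mathcal A)^{-1}|0\rangle|\psi_0\rangle.
\end{equation}
Substitute $v_a=\sqrt{c_a\pi_{b_a}}\,f_a$. Then $\|v\|^2=\sum_ac_a\langle f_a^2\rangle_a$, and Eq.~\eqref{eq:sqrt} gives
\begin{equation}
\mathcal Q=\langle(1-f_0)^2\rangle_0+\sum_{a=1}^mc_a\langle(f_a-f_{a-1})^2\rangle_a+T\sum_{a=0}^mc_a\Dir_{b_a}(f_a).
\end{equation}
Clipping all values of $f$ to $[0,1]$ increases no term of the objective. Hence the minimiser satisfies $0\le f_a\le1$. Comparison with $f\equiv1$ gives $\mathcal Q(\hat v)\le2M\Gamma\lambda$.

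Apply Lemma~\ref{lem:transport} to $g_a=1-f_a$. By Eq.~\eqref{eq:weights}, the bracket in Eq.~\eqref{eq:transport} is at most $2e\mathcal Q(\hat v)$. Therefore
\begin{equation}\label{eq:fclose}
\nu_{t_m}(1-f_m)\le(64eKM^2\Gamma\lambda)^{1/2}\le\epsilon.
\end{equation}
The mass of $\nu_{t_m}$ is at least $2\epsilon$, so $\epsilon\le\nu_{t_m}(f_m)\le[eK\langle f_m^2\rangle_m]^{1/2}$. It follows that
\begin{equation}\label{eq:normrange}
\frac{\epsilon^2}{eK}\le\frac{\|\hat v_m\|^2}{c_m}\le1.
\end{equation}

\emph{Quantum implementation.} Equation~\eqref{eq:weights} implies $\|R_a\|^2\le r_a/r_{a-1}\le2e^2\Gamma$. The matrix $\mathcal A$ is the sum of an isometry, a weighted shift of the level register, and $\sqrt T$ times a level-controlled $Y_{b_a}$. Hence $\mathcal A/\chi$ has a block encoding with $O(1)$ queries, for some $\chi=O(\sqrt T+\sqrt\Gamma)$.

We use the following form of singular value transformation~\cite{GSLW}. If $P$ is a real even polynomial of degree $d$ bounded by one on $[-1,1]$, then $P(\sqrt{\mathcal A^\dagger\mathcal A}/\chi)$ has a block encoding that uses the encoding of $\mathcal A/\chi$ and its inverse $O(d)$ times. For $\kappa=\lambda/\chi^2$, the Poisson kernel formula gives
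\begin{equation}
\frac{\kappa}{\kappa+x^2}=\sqrt{\frac{\kappa}{1+\kappa}}\Big[1+2\sum_{l\ge1}(-1)^l\big(\sqrt{1+\kappa}-\sqrt\kappa\big)^{2l}\cos(2l\arccos x)\Big].
\end{equation}
Truncation at degree $O(\kappa^{-1/2}\ln(1/\zeta))$ has uniform error at most $\zeta$. We can thus prepare a unit vector whose flagged component is within $\zeta$ of $\lambda\hat v/2$, using $O(\chi\lambda^{-1/2}\ln(1/\zeta))$ queries.

By Eqs.~\eqref{eq:weights} and~\eqref{eq:normrange}, the amplitude $\lambda\|\hat v_m\|/2$ on level $m$ is at least $(\epsilon/K\Lambda)^{O(1)}$. Take $\zeta$ polynomially smaller. Then $(K\Lambda/\epsilon)^{O(1)}$ repetitions suffice to estimate $\|\hat v_m\|^2$ within a factor of two, or to prepare $\hat v_m/\|\hat v_m\|$ by post-selection, with any desired inverse-polynomial error.

\emph{Learning the weights.} Suppose that $r_0,\dots,r_{m-1}$ have been fixed, with $c_a\in[1/2,\Gamma]$. Try $r_m=r_{m-1}$. Then $c_m\in[c_{m-1}/e,c_{m-1}]$, so Eq.~\eqref{eq:weights} holds. Estimate $\|\hat v_m\|^2$ within a factor of two, and divide $r_m$ by the estimate. By Eq.~\eqref{eq:normrange}, the new $c_m$ lies in $[1/2,\Gamma]$. In particular, errors in the weights do not accumulate from level to level. Repeat this for $m=1,\dots,M$, and abort if the query budget would be exceeded.

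\emph{The output.} With all weights fixed, prepare the state proportional to $\hat v_M$, that is, to $f\sqrt{\pi_T}$ with $f=f_M$. Choose the precisions so that all failure probabilities and trace-distance errors sum to at most $\epsilon^2/(2K)$. Since $0\le f\le1$, the fidelity of the ideal state with $|\psi_{\beta_T}\rangle$ is
\begin{equation}
\frac{\pi_T(f)^2}{\pi_T(f^2)}\ge\pi_T(f)\ge\sum_x\min\{\nu_T(x),\pi_T(x)\}-\nu_T(1-f).
\end{equation}
Together with Eq.~\eqref{eq:fclose}, this proves (a). If $\nu_T(G)\ge2\epsilon$, then $\nu_T(f\mathbf 1_G)\ge\epsilon$. The ideal state gives an element of $G$ with probability at least $\pi_T(f^2\mathbf 1_G)\ge\nu_T(f\mathbf 1_G)^2/K\ge\epsilon^2/K$, which proves (b). The remaining gates perform arithmetic on the energies, weights and rotation angles to logarithmic precision, within the stated overhead.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:speedup}]
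The run has a $K$-warm part with $\nu_T\le p_T$ and mass at least $1-\epsilon$. Hence $\sum_x\min\{\nu_T,\pi_T\}\ge1-\|p_T-\pi_T\|_{\TV}-\epsilon$, and (a) follows from Theorem~\ref{thm:warm}(a). For (b), the set $G=\{E\le E_*\}$ has $\nu_T(G)\ge2\epsilon$. Repeat the algorithm $\lceil2K\epsilon^{-2}\ln(1/\epsilon)\rceil$ times, measure, and keep the configuration of lowest energy.
\end{proof}

\section{Proofs for the Maze}\label{app:maze}

\subsection{Proof of Lemma~\ref{lem:walk}}

\begin{proof}
Let $t=32k2^k$. The walk is determined by $t$ independent uniform colours. These also define a walk on the infinite $3$-regular edge-coloured tree, which maps onto the walk in the base graph.

Reveal $F$ as new tree edges are crossed. We maintain the following property: the visited tree vertices map to distinct points of $\Z_q^2$, and two of these points lie on a common line only when the tree edge between them lies on it. While this holds, a new tree edge uses a line on which $F$ has not been revealed, so its new endpoint is uniform on that line. The property persists unless that endpoint lies on a line of another colour through an earlier point. This excludes at most $2t$ of the $q$ choices. The property therefore holds throughout with probability at least $1-2t^2/q$.

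With probability $1-e^{-\Omega(t)}$, the tree walk ends at distance at least $t/4$ from the root. It has then visited every vertex of the geodesic to its endpoint. At such a vertex, $y+g(z)=Sh$, where $h$ is the sum of $\sigma$ along the initial segment of the geodesic. The edges of the geodesic are distinct in the base graph, so their values of $\sigma$ are independent.

Among $8k2^k$ such edges, at least $4k$ have $\sigma\ne0$ with probability $1-e^{-\Omega(k)}$. While $|h|<k$, each of these raises $|h|$ with probability at least $3/4$. By Hoeffding's inequality, $|h|$ reaches $k$ with probability $1-e^{-\Omega(k)}$, and the walk is then at an exit.

These probabilities are taken jointly over the maze and the walk. Markov's inequality gives the claim for all but a $2^{-\Omega(k)}$ fraction of mazes. Finally, the start is an exit only if $0\in S\mathcal H$, which has probability at most $2^{4k-10k}$.
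\end{proof}

\subsection{Proof of Lemma~\ref{lem:maze}}

\begin{proof}
We show that, up to a small error, $S$ and $\sigma$ affect the purified computation only through a translation of the masks.

\emph{Purified oracle.} Fix $S$ and $\sigma$. After a Fourier transform on the answer register, a query multiplies $|e,\chi,\varphi\rangle$ by $e^{2\pi i\chi F(\ell)/q}(-1)^{\varphi\cdot\omega(e)}$, where $\ell$ is the line of $e$. Hold $F$ and $g$ in uniform superposition. Write the $g$ register in the Hadamard basis, whose labels $\gamma$ assign an element of $\F_2^{10k}$ to each non-root vertex. Initially $\gamma=0$.

Following Ref.~\cite{Zhandry}, extend the register of each line by a state $|\bot\rangle$. Apply to it the reflection
\begin{equation}
\mathsf C=I-|\varsigma\rangle\langle\varsigma|,\qquad|\varsigma\rangle=|\bot\rangle-q^{-1/2}\sum_{\delta\in\Z_q}|\delta\rangle,
\end{equation}
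which exchanges $|\bot\rangle$ with the uniform state. A basis state of the line registers is then a partial function $D$ on lines, and initially $D$ is empty. It determines a graph $G_D$ on all base vertices, whose edges are those on the lines where $D$ is defined. For a function $\phi$ from the edges of $G_D$ to $\F_2^{10k}$, let $\partial\phi(z)=\sum_{e\ni z}\phi(e)$ for $z\ne o$.

In this representation a query is exactly $\mathsf C_\ell\mathsf P_{S,\sigma}\mathsf C_\ell$. If $D(\ell)\ne\bot$, then $\mathsf P_{S,\sigma}$ multiplies by $e^{2\pi i\chi D(\ell)/q}(-1)^{\varphi\cdot S\sigma(e)}$ and adds $\partial(\varphi\mathbf 1_e)$ to $\gamma$. If $D(\ell)=\bot$, it acts as the identity. Let $\mathsf P_0$ be the same operator with $\sigma=0$.

Call $(D,\gamma)$ \emph{$t$-regular} if
\begin{enumerate}
\item[(i)] $D$ is defined on at most $t$ lines and $\gamma$ is nonzero on at most $2t$ vertices;
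\item[(ii)] $G_D$ is a forest, and the component of $o$ lies within distance $t$ of $o$;
\item[(iii)] $\gamma=\partial\phi$ for some $\phi$ on the edges of $G_D$.
\end{enumerate}
Let $\Pi_t$ project onto these states. The function $\phi$ is unique, because a nonempty forest has a leaf other than $o$. Let $\Theta$ multiply each state that is regular for some $t$ by $(-1)^{\sum_e\phi(e)\cdot S\sigma(e)}$, and fix all other basis states. If $D(\ell)\ne\bot$, then $\mathsf P_0$ simply adds $\varphi\mathbf 1_e$ to $\phi$. Consequently, for $\Psi$ in the range of $\Pi_t$,
\begin{equation}\label{eq:Pstep}
\mathsf P_{S,\sigma}\Theta\Psi=\Theta\mathsf P_0\Psi,\qquad\Pi_{t+1}\mathsf P_0\Psi=\mathsf P_0\Psi.
\end{equation}

\emph{The compression step.} We claim that, for $\Psi$ in the range of $\Pi_t$,
\begin{equation}\label{eq:Cstep}
\|\mathsf C_\ell\Theta\Psi-\Theta\Pi_{t+1}\mathsf C_\ell\Psi\|\le3(3t+1)q^{-1/2}\|\Psi\|.
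\end{equation}
All these operators preserve the basis state of the algorithm, the label $\gamma$, and the restriction $D^-$ of $D$ to lines other than $\ell$. It suffices to prove the claim with these data fixed. We may assume that some value of $D(\ell)$ is $t$-regular, so that $(D^-,\gamma)$ satisfies (i) and (ii).

Mark a point of $\ell$ if it lies on a line where $D^-$ is defined, lies under a vertex where $\gamma\ne0$, or is the origin. At most $3t+1$ points are marked. Let $j$ be the colour of $\ell$, and let $X$ be the set of $\delta$ such that $v$ and $v+\delta d_j$ are both marked for some $v$. Then $|X|\le(3t+1)^2$.

Suppose $D(\ell)=\delta\notin X$. Every edge on $\ell$ then has an endpoint over an unmarked point. That endpoint is a leaf of $G_D$, is not the root, and has $\gamma=0$. Two things follow. First, $G_D$ satisfies (ii) with $t+1$. Second, any solution of $\partial\phi=\gamma$ on $G_D$ vanishes on the edges of $\ell$. There are now two cases.

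If $\partial\phi=\gamma$ has a solution on $G_{D^-}$, then $\bot$ and all $\delta\notin X$ are $(t+1)$-regular. By uniqueness, every regular value of $D(\ell)$ has this same $\phi$. Thus $\Theta$ is a single sign on all of them, and the left side of Eq.~\eqref{eq:Cstep} equals
\begin{equation}
\|(I-\Pi_{t+1})\mathsf C_\ell\Psi\|=\|(I-\Pi_{t+1})\varsigma\|\,|\langle\varsigma|\Psi\rangle|\le\sqrt{2|X|/q}\,\|\Psi\|.
\end{equation}

If there is no such solution, then all regular values lie in $X$. Both $\Psi$ and $\Theta\Psi$ then have overlap at most $\sqrt{|X|/q}\,\|\Psi\|$ with $\varsigma$, so $\mathsf C_\ell$ moves each by at most $\sqrt{2|X|/q}\,\|\Psi\|$. The left side of Eq.~\eqref{eq:Cstep} is at most twice this. The claim follows.

The algorithm's own unitaries commute with $\Theta$ and $\Pi_t$. Apply Eqs.~\eqref{eq:Pstep} and~\eqref{eq:Cstep} successively to the $Q\le2^{k+2}$ queries, and put $t=3Q$. The final state is within
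\begin{equation}\label{eq:simerr}
O(Q^2/\sqrt q)=O(2^{-3k})
\end{equation}
of $\Theta\Psi$. Here $\Psi$ lies in the range of $\Pi_t$, has norm at most one, and does not depend on $S$ or $\sigma$.

\emph{The success probability.} For a forest $G_D$, choose a base vertex in each component, taking $o$ in its own component. Let $h_D(z)$ be the sum of $\sigma$ along the path from the base vertex to $z$. Then $\sum_e\phi(e)\cdot S\sigma(e)=\sum_{z\ne o}\gamma(z)\cdot Sh_D(z)$. In the standard basis for $g$, the operator $\Theta$ therefore acts on $\Psi$ as the translation $g\mapsto g+Sh_D$.

Measure $D$, $g$ and the output $(z,y)$ in $\Psi$. The outcome is independent of $(S,\sigma)$, and success in $\Theta\Psi$ corresponds to the event
\begin{equation}\label{eq:event}
y+g(z)\in S(\mathcal H+h_D(z)).
\end{equation}
Suppose that $z$ is not in the component of $o$. By (iii), $\gamma$ sums to zero over the component of $z$. The state is thus invariant under adding a constant to $g$ on that component, and $g(z)$ is uniform given $D$ and $(z,y)$. Event~\eqref{eq:event} has probability at most $2^{4k-10k}$.

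Suppose instead that $z$ is in the component of $o$. Then $h_D(z)$ is a sum of at most $t$ independent values of $\sigma$. It lies in $\mathcal H$ with probability at most $(t2^{-k})^k/k!\le12^k/k!$, which is below $2^{-6k}$ for large $k$. Otherwise every element of $\mathcal H+h_D(z)$ is nonzero, so its image under $S$ is uniform. A union bound again gives $2^{4k-10k}$.

The averaged success probability in $\Theta\Psi$ is therefore $O(2^{-6k})$. The triangle inequality and Eq.~\eqref{eq:simerr} complete the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embed}}

\begin{proof}
A maze vertex on a given side is described by $30k$ bits. Append their complement to obtain a codeword of length $60k$ and weight $30k$. Use two codeword registers and a three-bit colour register. A left vertex with codeword $C$ is $(C,0,0)$, and a right vertex with codeword $C'$ is $(0,C',0)$.

For an edge of colour $j$ between them, start at $(C,0,0)$ and set colour bit $j$. Write the ones of $C'$ in order, erase the ones of $C$ in order, and clear the colour bit. This path has length $60k+2$. Each interior string contains a complete codeword, which together with the colour determines the edge.

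Consider two of these strings at Hamming distance one. If they differ in the colour register, one is a vertex and the other is its neighbour on a path. Otherwise they have the same colour, which is nonzero because all vertex strings have equal weight. In the register where they differ, at least one of them has weight below $30k$. The other register therefore holds the same complete codeword in both. So the strings lie on the same path and are consecutive, and the subgraph is induced.

To test membership, read the colour and a complete codeword, compute the other endpoint with at most two maze queries, compare, and uncompute.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The work register has $n_0=130k+3$ spins, and $n=B+2\log_2L+n_0$. We may take $\Emax=2B+J(\log_2L+n_0)+H$. Call a quantity \emph{negligible} if it is at most $n^{O(1)}2^{-\Omega(k)}$, with absolute constants. We fix $C_1$ large and then $c$ small. This makes $T\le2^{2k}$, and makes the negligible quantities below at most $2^{-\Omega(k)}/L$. Note that $w^2/B=C_1k/100$.

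Let $\mu_\beta$ be the Gibbs law of $B$ free spins with energy $m$. Its mean is $\bar m(\beta)=B/(1+e^\beta)$, and we write $\bar m_j=\bar m(\beta_j)$. We have $\bar m(1)\ge B/4+3w$, $\bar m(3)+w\le B/16$ and $m_i-7w>B/8$ for all $i$. At step $j$, call label $i$ \emph{waiting} if $\bar m_j\ge m_i+2w$, \emph{finished} if $\bar m_j\le m_i-5w$, and \emph{active} otherwise. At most one label is active at a time. All labels are waiting when $\beta_j\le1$, and all are finished at $j=T$.

\subsection{The reference chain}

Let $E^{\rm ref}=m+JN_{\rm br}+J|x\oplus x_0|$. It agrees with $E$ whenever $m\ge m_i$, and in particular whenever $m\ge B/4$. It is a sum over two-state variables: the thermometer spins, the work spins, and the indicators of broken pairs. Given these variables, the label is uniform at all times, by symmetry.

A lazy Metropolis update of a two-state variable with excitation energy $\varepsilon$ has a simple description. With probability $(1+e^{-\beta\varepsilon})/2$ it resamples the variable from its Gibbs law, and otherwise it does nothing. Given the resampling times, the variables are independent. Except with probability $ne^{-n/2}$, each was last resampled within the preceding $n^2$ steps, where the initial draw counts as a resampling. During those steps $\beta$ changes by at most $3n^2/T$. This gives two facts.
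\begin{enumerate}
\item[(F1)] The reference run is within negligible total-variation distance of its Gibbs law at every step. The same holds for a free thermometer, from any initial state, after $n^2$ steps.
\item[(F2)] Except with negligible probability, $|m-\bar m_j|\le w/2$ at every step of the reference run.
\end{enumerate}
For (F2), Hoeffding's inequality and a union bound give failure probability at most $(T+1)(ne^{-n/2}+2e^{-w^2/(8B)})$.

\subsection{The trajectory of one label}

Call a move \emph{steep} if it raises the energy by at least $\Delta$. Define an auxiliary chain as follows. For $\beta_j\le1$ it is the reference chain. Afterwards it is the Metropolis chain for Eq.~\eqref{eq:energy} without the last term, with all steep moves rejected. We analyse this chain and then couple it to the true run. Events of negligible probability are discarded as we go.

When $\beta$ passes $1$, facts (F1) and (F2) show that $N_{\rm br}=0$, $x=x_0$ and $m>B/4$, with a uniform label $i$. From then on $U_i\le H$, since any move to a higher value is steep. Breaking a pair costs at least $J-H=\Delta$, so the label never changes. While the label is waiting, (F2) gives $m>m_i+w$, and the chain can be coupled exactly to the reference chain with steep moves rejected. Thus
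\begin{equation}\label{eq:waiting}
\text{a waiting label has conditional law within negligible distance of }\mu_{\beta_j}\otimes\delta_{x_0}.
\end{equation}

\emph{The thermometer.} A step lowers $m$ with probability exactly $m/(2n)$, because such a move always lowers the energy. It raises $m$ with probability at most $(B-m)e^{-\beta_j(1-H/w)}/(2n)$. Compare $m$ with the weight of a free thermometer run at inverse temperatures $\beta_j(1-H/w)$ from the same initial state. Both weights move with probability at most $1/2$ per step, so they can be coupled with $m$ never the larger. The change of temperature shifts the mean by at most $3HB/(4w)=75LH\le w/2$. The proof of (F2) therefore gives
\begin{equation}\label{eq:upper}
m\le\bar m_j+w\qquad\text{for all }j.
\end{equation}

Until the label is finished we have $\bar m_j>m_i-5w$. At any $m\in[m_i-7w,m_i-6w]$, the ratio of the upward to the downward probability is then
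\begin{equation}
\frac{(B-m)e^{-\beta_j}}m\ge1+\frac wB.
\end{equation}
By gambler's ruin, each attempt to cross this interval downwards succeeds with probability at most $(1+w/B)^{-w}$. There are at most $T$ attempts. Hence
\begin{equation}\label{eq:lowerm}
m\ge m_i-7w>B/8\qquad\text{until the label is finished}.
\end{equation}

\emph{The passage.} Once $\bar m_j\le m_i-3w$, Eq.~\eqref{eq:upper} keeps $m\le m_i-2w$, and the work register moves under $U$. Since $|\bar m'|\le B/4$, it takes at least $T/(75L)-1$ steps for $\bar m_j$ to fall by $w$. We show that $x_*$ is reached within this time.

On the level $U=H$, all moves are steep except those within $\mathcal M$, and these are always accepted. By Lemma~\ref{lem:embed}, the successive values of $\xi$ form a simple random walk on the subdivided maze until an exit is reached. Earlier pauses at $x_0$, while $m\ge m_i-w$, do not affect this sequence. The completed edge crossings form a simple random walk on the maze. As the maze is good, at most $32k2^k$ crossings are needed.

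From any position, the next crossing is completed in $O(k^2n)$ steps in expectation. By Markov's inequality and repetition, it takes $O(k^3n)$ steps except with probability $2^{-3k}$. So an exit is reached in $O(k^4n2^k)$ steps.

At an exit, $U\le4\Delta$, and every move of $\xi$ is steep. A spin of $u$ that disagrees with $u_*$ is corrected whenever its flip is proposed. A spin that agrees is flipped with probability at most $e^{-7}$. In $\lceil4n\ln n\rceil$ steps, every spin of $u$ is proposed with probability at least $1/2$. Given the proposal times, the last proposal of each spin leaves it correct with joint probability at least $(1-e^{-7})^{n_0}\ge2^{-k/2}$, unless $u_*$ has already been reached. So $u=u_*$ is reached within $2^k$ such periods.

Then $U\le2\Delta$, every move of $u$ is steep, and the same argument takes $\xi$ to $0$. Every move of the work register out of $x_*$ is steep. The total time is $O((k^4n+n\ln n)2^k)$, which is less than $T/(100L)$.

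Thus $x=x_*$ from the time when $\bar m_j\le m_i-4w$. After that, Eq.~\eqref{eq:upper} shows that the thermometer evolves freely. More than $n^2$ steps pass before the label is finished, so (F1) gives
\begin{equation}\label{eq:finished}
\text{a finished label has conditional law within negligible distance of }\mu_{\beta_j}\otimes\delta_{x_*}.
\end{equation}

\emph{Coupling to the true run.} For $\beta_j\le1$, the two chains agree by (F2). Afterwards, the true run accepts a steep move with total probability at most $Te^{-\Delta}$. The last term of Eq.~\eqref{eq:energy} can affect a move that is not steep only when $m\le B/8$ and $x\ne x_*$. By Eq.~\eqref{eq:lowerm} and the passage argument, this does not occur. Hence Eqs.~\eqref{eq:waiting}--\eqref{eq:finished} also hold for the true run, up to negligible probability.

\subsection{Comparison with the Gibbs distribution}

Divide all Boltzmann weights by $(1+e^{-\beta})^B$, the partition function of the free thermometer.

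Suppose first that $\beta=\beta_j\le1$. The energies $E$ and $E^{\rm ref}$ agree on $\{m\ge B/4\}$. For either energy, the complement has weight at most $L^22^{n_0}e^{-18w^2/B}$, which is negligible. The total reference weight is at least one. So the two Gibbs laws are within negligible distance, and by (F1) so are $p_j$ and $\pi_j$.

Now suppose that $\beta=\beta_j>1$. Fix the thermometer and the label $i$. The configuration with $N_{\rm br}=0$ has the distinguished work value $x_0$ if $m\ge m_i-w$, and $x_*$ otherwise. Every other configuration has $E-m\ge\Delta$. These others have total weight at most $L^22^{n_0}e^{-\Delta}$, which is negligible. The rescaled partition function is therefore at most $L$ plus a negligible amount.

For a waiting label, the weight equals $\mu_\beta\otimes\delta_{x_0}$ on $\{m\ge m_i\}$. For a finished label, it equals $\mu_\beta\otimes\delta_{x_*}$ on $\{m<m_i-w\}$. By Hoeffding's inequality, these sets carry all but a negligible part of $\mu_\beta$. Comparison with Eqs.~\eqref{eq:waiting} and~\eqref{eq:finished} shows that each inactive label contributes at least $1/L$ to $\sum\min\{p_j,\pi_j\}$, up to a negligible error. This proves $\|p_j-\pi_j\|_{\TV}\le2/L$. At $j=T$ all labels are finished, and $E=m\le\bar m(3)+w\le B/16$ except with negligible probability under either law. This proves (b).

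For the relative entropy, write $D_1(p\|\pi_\beta)=-\mathrm{Ent}(p)+\beta p(E)+\ln Z(\beta)$, where $\mathrm{Ent}$ is the Shannon entropy. Changing $p$ by $\zeta$ in total variation changes this by $O(\zeta(n+\Emax)+\sqrt\zeta)$. We may therefore modify $p_j$ by a negligible amount. This settles the case $\beta_j\le1$.

For $\beta_j>1$, give each label mass exactly $1/L$. On an inactive label, use the product law above, conditioned on the corresponding range of $m$. There $\ln(p_j/\pi_j)$ is at most a negligible amount. On the active label, Eqs.~\eqref{eq:upper} and~\eqref{eq:lowerm} let us condition on $|m-\bar m_j|\le9w$ and $E-m\le H$. The law is invariant under permutations of the thermometer spins, so each configuration has probability at most $1/(L\binom Bm)$. The standard binomial lower bound gives
\begin{equation}
\mu_\beta(\text{weight}=m)\ge\frac1{B+1}\exp\Big(-\frac{(m-\bar m_j)^2}{\bar m_j(1-\bar m_j/B)}\Big)=e^{-O(k)}.
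\end{equation}
Hence $\ln(p_j/\pi_j)\le3H+O(k)=O(k)$ on the active label. Its mass is $1/L$, so $D_1(p_j\|\pi_j)=O(k/L)$. This completes (a).

\subsection{The quantum lower bound}

First draw the maze without conditioning on goodness. Define a sealed energy $E^\circ$ by deleting the first three cases of Eq.~\eqref{eq:Umaze} and replacing the last term of Eq.~\eqref{eq:energy} by $B\cdot\mathbf 1[m<B/8]$. It does not depend on $u_*$, and by Lemma~\ref{lem:embed} a query to it costs four maze queries. The functions $E$ and $E^\circ$ differ only on the set $\mathcal X$ of configurations in which $u=u_*$ or $\xi$ encodes an exit.

Run an algorithm with $Q\le2^k$ queries on $E^\circ$. Let $P_t$ be the probability that measuring its $t$th query gives an element of $\mathcal X$. Lemma~\ref{lem:maze} and the independence of $u_*$ give $\mathbb E\,P_t=O(2^{-6k})$. By the hybrid argument~\cite{BBBV}, the final states under $E$ and $E^\circ$ are at distance at most $2\sum_t\sqrt{P_t}$. The root mean square of this distance is $O(2^{-2k})$.

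Under $E^\circ$, the output has $u=u_*$ with probability $O(2^{-10k})$. Under $E$, it therefore does so with probability $O(2^{-4k})$. Every configuration with $E<B/8$ has $x=x_*$, and so has $u=u_*$. Conditioning on a good maze at most doubles the success probability, by Lemma~\ref{lem:walk}. This proves (c).\qed

\end{document}
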